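\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pz}{\mathbb{P}^0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bt}{\bar\theta}
\newcommand{\Ccap}{C^{\rm cap}}

\begin{document}

\title{Optimal dynamic regulation of carbon emissions with hidden shocks\\[1mm]
\large When is a static cap the best merger-proof policy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
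A regulator wants $N$ risk-neutral firms with quadratic abatement costs to cut their expected emissions by a given amount. A\"id and Biagini showed that, if she observes the Brownian shocks on emissions and firms are price takers, the optimal allocation of allowances is dynamic and keeps the carbon price constant. We solve the problem when some shocks are hidden and firms are strategic. The regulator pays no net subsidy, and payments by firms carry a positive social weight. She may use any path-dependent policy that is \emph{merger-proof}: no firm and no pair of firms gains by deviating.

Among such policies that equalise marginal abatement costs, the optimum has the abatement and the total payment of a \emph{static cap with a linear penalty}. The cap is indexed on the observed shocks, and the penalty is infinite when payments count in full. Without the restriction to equal marginal costs, the optimum posts one price per firm, as a function of time and of one state variable. It reduces to the cap if and only if $\Sigma\one$ is proportional to $\eta$, where $\Sigma$ is the nondegenerate covariance of the hidden shocks and $\eta$ is the vector of abatement flexibilities. The worst ratio, over all targets, of the cost of the cap to the optimal cost is exactly
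$\sqrt{(\one^\top\Sigma\one)(\eta^\top\Sigma^{-1}\eta)}\,/\,\one^\top\eta$.
When payments count in full, the two costs differ by a bounded amount, and both exceed the first best by a term logarithmic in the target.
\end{abstract}

\section{Introduction}

In its first phases, the European carbon market fixed the supply of allowances in advance and charged a fixed penalty for each uncovered ton. The collapse of the price after the 2008 recession was widely blamed on this rigidity, and the Market Stability Reserve now makes supply respond to the number of unused allowances. The case for contingent rules goes back to Weitzman (1974) \cite{Weitzman} and Roberts and Spence (1976) \cite{RS}. It was developed by Newell and Pizer (2008) \cite{NP}, Kollenberg and Taschini (2016) \cite{KT} and Pizer and Prest (2020) \cite{PP}, among others.

A\"id and Biagini (2023) \cite{AB} optimised over all dynamic allocations in a continuous-time model. They found that the regulator should offset the aggregate shock on emissions exactly, which makes price and abatement constant. Dynamic supply has since been optimised in mean-field models by Bonesini and Lanaro (2026) \cite{BL} and by A\"id, Cannerozzi and Ferrari (2026) \cite{ACF}.

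The policy of \cite{AB} rests on two assumptions. First, the regulator observes the shocks. A registry, however, records emissions, and does not say whether they rose because of bad luck or low effort. Second, firms take prices and allocations as given; imperfect competition is left open in \cite{AB}. The two issues are linked. A regulator who cannot see the shocks must make supply react to emissions, and firms can then influence supply. It is not clear what the best policy becomes, or whether dynamic supply keeps any advantage.

We answer this question with the emission dynamics and abatement costs of \cite{AB}, for arbitrary flexibilities and an arbitrary nondegenerate covariance of the hidden shocks. A policy is described by the payments it induces. These may depend on the whole history of each firm's emissions and of the verifiable shocks. We impose two requirements. The industry as a whole receives no subsidy, as in any allowance system without buybacks. The policy is also merger-proof, in the sense that neither one firm nor two firms acting together can gain by changing their abatement. Social cost is abatement cost plus a fraction $\theta\in(0,1]$ of the payments, and $\theta=1$ is the criterion of \cite{AB}.

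Our main findings are the following. Merger-proofness forces each firm's payment to be that of a posted-price rule, up to a bet on verifiable shocks. Posted-price rules, in turn, resist all coalitions (Theorem~\ref{th:firm}). Among policies under which all firms have the same marginal abatement cost, the optimal total payment is $\pi(E_T-K)^+$, where $E_T$ is total emissions and the cap $K$ depends on verifiable shocks only (Theorem~\ref{th:cap}). For $\theta<1$ this is the mechanism that Carmona, Fehr and Hinz (2009) \cite{CFH} and Carmona et al. (2013) \cite{CDET} take as given. For $\theta=1$ it is a hard cap. In this class the conclusion of \cite{AB} is thus reversed: the cap should not react to emissions at all.

We then solve the unrestricted problem (Theorem~\ref{th:main}). Optimal abatement is unique, and its total is a martingale that is never constant. The optimum strictly beats the cap unless each firm's covariance with the aggregate hidden shock is proportional to its flexibility. Finally, we determine the exact worst-case loss of the cap and, for $\theta=1$, the cost of hidden shocks for large targets (Theorem~\ref{th:compare}).

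Our tools come from contract theory. The use of a continuation value as a state variable is due to Sannikov (2008) \cite{Sannikov}; see also Cvitani\'c, Possama\"i and Touzi (2018) \cite{CPT} and, for several agents, \'Elie and Possama\"i (2019) \cite{EP}. It was applied to energy and pollution by Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i (2021) \cite{HJP} and by A\"id, Kemper and Touzi (2023) \cite{AKT}. In those papers competing firms play a Nash equilibrium, and transfers are limited by participation constraints instead of a no-subsidy rule. Side agreements between agents were studied by Holmstr\"om and Milgrom (1990) \cite{HM90}. Schummer (2000) \cite{Schummer} observed, for private types, that immunity to bilateral deals makes each agent's payoff insensitive to the others. Theorem~\ref{th:firm} is a hidden-action counterpart.

The closest results to Theorem~\ref{th:cap} concern a single agent whose effort cost is a relative entropy, as a quadratic cost is in dimension one. Cvitani\'c, Wan and Zhang (2009) \cite{CWZ} used the resulting exponential transform. H\'ebert (2018) \cite{Hebert} and Mattsson and Weibull (2023) \cite{MW} showed that debt contracts are then optimal; see also Kr\"ahmer (2026) \cite{Kraehmer}. For one firm, the kinked payment of Theorem~\ref{th:cap} is the same phenomenon, and we claim no credit for it. With heterogeneous firms the cost is in general not an entropy and the transform is unavailable. Theorems~\ref{th:main} and \ref{th:compare} address this case. Other arguments for quantity regulation were given by Buchanan and Tullock (1975) \cite{BT}, based on the burden on industry, and by Kang (2026) \cite{Kang}, based on robustness.

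Section~\ref{sec:model} sets up the model. Section~\ref{sec:firm} describes the firms' response and reduces the game to a control problem. Section~\ref{sec:market} treats a single carbon price and Section~\ref{sec:optimal} the general case. Section~\ref{sec:compare} compares the optimum with existing policies. The longer proofs are in the Appendix.

\section{The model}\label{sec:model}

There are $N\ge1$ firms and one compliance period $[0,T]$. The cumulative emissions of firm $i$ follow
\begin{equation}\label{eq:E}
dE^i_t=(\mu_i-\alpha^i_t)\,dt+\ell_i\cdot dV_t+dW^i_t,\qquad E^i_0=0 .
\end{equation}
The standard Brownian motion $V$, of any finite dimension, collects the \emph{verifiable} shocks, such as weather or a macroeconomic index. It may be absent. The $N$-dimensional Brownian motion $W$ collects the \emph{hidden} shocks. It is independent of $V$ and has a positive definite covariance matrix $\Sigma$.

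Abating at rate $\alpha\in\R$ costs firm $i$ the amount $\alpha^2/(2\eta_i)$ per unit of time, where $\eta_i>0$ is its flexibility. The additional linear cost $h_i\alpha$ of \cite{AB} is removed, up to a constant, by adding $\eta_ih_i$ to both $\alpha^i$ and $\mu_i$. Firms are risk neutral and all parameters are known. We write $\one=(1,\dots,1)^\top$ and
\[
D={\rm diag}(\eta),\qquad m=\sum_i\eta_i,\qquad \sigma^2=\one^\top\Sigma\one,\qquad s=\frac{\sigma^2}{m},\qquad E_t=\sum_iE^i_t .
\]

The regulator observes $V$ and each $E^i$. Equivalently, she observes $V$ and the unexplained emissions
\[
U^i_t:=E^i_t-\mu_it-\ell_i\cdot V_t=W^i_t-\int_0^t\alpha^i_r\,dr .
\]
We use the weak formulation. Let $(U,V)$ be the canonical process on continuous paths indexed by $[0,T)$. Let $(\cF_t)$ be its right-continuous filtration and $\cF_T=\bigvee_{t<T}\cF_t$. Let $\Pz$ be the law of $(U,V)$ when nobody abates.

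A \emph{play} is a pair $(\alpha,\Q)$ of a progressively measurable $\R^N$-valued process and a probability with two properties:
\begin{itemize}
\item for each $t<T$, $\Q\ll\Pz$ on $\cF_t$ and $\int_0^t|\alpha_r|^2dr<\infty$ $\Q$-a.s.;
\item with $W:=U+\int_0^\cdot\alpha_r\,dr$, the pair $(W,V)$ is an $(\cF_t)$-Brownian motion under $\Q$, with the covariance specified above.
\end{itemize}
Stochastic integrals constructed under $\Pz$ have the same meaning under every play. Values at $T$ are limits as $t\uparrow T$.

A \emph{scheme} is a vector $\xi$ of $\cF_T$-measurable payments by the firms, with values in $(-\infty,+\infty]$, such that
\begin{equation}\label{eq:nosub}
\bar\xi:=\sum_i\xi^i\ge0\quad\text{a.s. under every play.}
\end{equation}
A firm may thus receive money, but the industry may not. A \emph{regulation} is a scheme together with a recommended play $(\hat\alpha,\hat\Q)$ such that $\hat\alpha\in L^2(dt\otimes\hat\Q)$ and each $\xi^i\in L^1(\hat\Q)$. We write $\hat\E$ for the expectation under $\hat\Q$.

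The cost of a coalition $S\subset\{1,\dots,N\}$ under a play is
\[
J^S(\alpha,\Q)=\E^\Q\Big[\sum_{i\in S}\Big(\int_0^T\frac{(\alpha^i_t)^2}{2\eta_i}\,dt+\xi^i\Big)\Big].
\]
A \emph{deviation} of $S$ is a play with $\alpha^j=\hat\alpha^j$ for $j\notin S$ and $\alpha^i\in L^2(dt\otimes\Q)$ for $i\in S$. It is \emph{profitable} if $J^S(\alpha,\Q)$ is well defined and less than $J^S(\hat\alpha,\hat\Q)$. A regulation is \emph{merger-proof} if no coalition of one or two firms has a profitable deviation, and \emph{coalition-proof} if no coalition has one. It has a \emph{single price} if the marginal costs $\hat\alpha^i/\eta_i$ do not depend on $i$.

The expected abatement and its expected cost are
\[
\cR=\hat\E\int_0^T\sum_i\hat\alpha^i_t\,dt,\qquad
\cA=\hat\E\int_0^T\sum_i\frac{(\hat\alpha^i_t)^2}{2\eta_i}\,dt .
\]
Fix $\theta\in(0,1]$ and put $\bt=1-\theta$. For a target $R>0$, the regulator solves
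\begin{equation}\label{eq:problem}
\hat C(R)=\inf\big\{\cA+\theta\,\hat\E[\bar\xi]\ :\ \text{merger-proof regulations with }\cR\ge R\big\}.
\end{equation}
The same infimum over single-price regulations is denoted by $\Ccap(R)$, a name justified by Theorem~\ref{th:cap}. The weight $\theta$ measures how much the regulator minds taking money from the industry. We exclude $\theta=0$, where payments are pure transfers and the argument for a Pigouvian tax applies.

By the Cauchy--Schwarz inequality, $\cR^2\le2mT\cA$. So no regulation costs less than the first best $R^2/(2mT)$. In our normalisation, this is the limit of the optimal cost in \cite{AB} as the coefficient of the quadratic penalty used there tends to infinity.

\begin{Remark}[Allowance markets]
Take an allocation rule based on verified emissions, verifiable shocks, banks, prices or reports, and an equilibrium in which the firms' strategies are functions of the observed history. Prices, trades and reports are then functions of that history too. Let $\xi^i$ be firm $i$'s net expenditure on allowances plus its penalty. Trades between firms cancel, so $\bar\xi$ consists of penalties and auction revenue, and \eqref{eq:nosub} holds. A coalition can always change its abatement while keeping its trading and reporting rules. Hence \eqref{eq:problem} bounds from below the cost of every such equilibrium that resists deviations by one or two firms.
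\end{Remark}

\section{The firms' optimal response}\label{sec:firm}

\subsection{General result}

Let $y_1,\dots,y_N\in\R$. Let $P$ be a progressively measurable $\R^N$-valued process with $\int_0^t|P_r|^2dr<\infty$ $\Pz$-a.s. for $t<T$. The associated \emph{posted-price rule} is
\begin{equation}\label{eq:posted}
Y^i_t=y_i+\int_0^tP^i_r\,dU^i_r+\frac{\eta_i}{2}\int_0^t(P^i_r)^2dr,\qquad \xi^i=\lim_{t\uparrow T}Y^i_t,
\end{equation}
with $\xi^i=+\infty$ if there is no finite limit. In terms of allowances, firm $i$ pays a fee $y_i$ and receives the flow $(\mu_i-\eta_iP^i_t/2)\,dt+\ell_i\cdot dV_t$ for free. It settles the difference between its emissions and this flow at the current price $P^i_t$.

\begin{Theorem}\label{th:firm}
\begin{enumerate}[\upshape(i)]
\item In a merger-proof regulation, put $P^i=\hat\alpha^i/\eta_i$ and $y_i=J^{\{i\}}(\hat\alpha,\hat\Q)$. There are processes $\Gamma^i$ such that, $\hat\Q$-a.s. and for $t<T$,
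\begin{equation}\label{eq:repr}
\hat\E\Big[\xi^i+\int_t^T\frac{(\hat\alpha^i_r)^2}{2\eta_i}dr\,\Big|\,\cF_t\Big]
=y_i+\int_0^tP^i_r\,dU^i_r+\frac{\eta_i}2\int_0^t(P^i_r)^2dr+\int_0^t\Gamma^i_r\cdot dV_r .
\end{equation}
If one assumes instead that the coalition of all firms has no profitable deviation, the sum over $i$ of these identities holds.
\item Under a posted-price rule, every play with $\alpha^i\in L^2(dt\otimes\Q)$ satisfies
\begin{equation}\label{eq:square}
J^{\{i\}}(\alpha,\Q)=y_i+\E^\Q\int_0^T\frac{(\alpha^i_t-\eta_iP^i_t)^2}{2\eta_i}\,dt\ \in[y_i,+\infty].
\end{equation}
Hence, if $\sum_iY^i\ge0$ on $[0,T)$ $\Pz$-a.s. and $(DP,\hat\Q)$ is a play with $P\in L^2(dt\otimes\hat\Q)$, the resulting regulation is coalition-proof.
\end{enumerate}
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:firm}.
\end{proof}

Two comments are in order.
\begin{enumerate}[\upshape(i)]
\item The right side of \eqref{eq:repr} has no term in $dU^j$ for $j\ne i$. If firm $i$'s expected cost reacted to firm $j$'s emissions, the two would gain by distorting $j$'s effort.
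\item Posted prices may depend on everyone's past emissions, and firms know that they move them. By \eqref{eq:square}, this influence is worthless to them. It is a dynamic form of the observation of Hahn (1984) \cite{Hahn} that a suitable allocation neutralises market power.
\end{enumerate}

\subsection{Reduction to one state variable}

Call \emph{burden} the sum $Y_t$ over $i$ of the left sides of \eqref{eq:repr}. It is the industry's expected remaining cost, and it is nonnegative by \eqref{eq:nosub}. Since $dU=dW-DP\,dt$,
\begin{equation}\label{eq:Y}
Y_t=y-\frac12\int_0^tP_r^\top DP_r\,dr+\int_0^tP_r\cdot dW_r+\int_0^t\Gamma_r\cdot dV_r\ \ge0,\qquad t<T .
\end{equation}
Moreover $y=\cA+\hat\E[\bar\xi]$, so the social cost equals $\bt\cA+\theta y$. The trade-off is now visible. Incentives make the burden volatile, and the burden must stay nonnegative.

On any filtered probability space carrying the Brownian motion $(W,V)$, call a triple $(y,P,\Gamma)$ \emph{admissible} if it satisfies \eqref{eq:Y}. Set $\cR=\E\int_0^T\eta\cdot P_t\,dt$ and $\cA=\frac12\E\int_0^TP_t^\top DP_t\,dt$. Since $Y+\frac12\int P^\top DP$ is a nonnegative local martingale,
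\begin{equation}\label{eq:apriori}
\cA\le y,\qquad |\cR|\le\sqrt{2mTy}.
\end{equation}
Also, $Y$ is a nonnegative supermartingale. So $Y$, $P$ and $\Gamma$ vanish after $\zeta:=\inf\{t:Y_t=0\}\wedge T$.

Let $\gamma>0$ be a multiplier for the target, and let $\tau$ denote the time left. A \emph{Bellman function} is a function $v(\tau,y)$, continuous on $[0,\infty)^2$ and smooth on $(0,\infty)^2$, with the following properties on $(0,\infty)^2$.
\begin{enumerate}[(B1)]
\item $0\le v\le\gamma\sqrt{2m\tau y}$, $v_y>0$ and $v_{yy}<0$.
\item With $B=(\bt+v_y)D-v_{yy}\Sigma$,
\begin{equation}\label{eq:HJB}
v_\tau=\max_{P\in\R^N}\Big\{\gamma\,\eta\cdot P-\tfrac12P^\top BP\Big\}=\frac{\gamma^2}{2}\,\eta^\top B^{-1}\eta .
\end{equation}
\item The maximiser $\hat P=\gamma B^{-1}\eta$ satisfies $|\hat P|\le{\rm const}\cdot(1+\sqrt{y/\tau})$.
\end{enumerate}
We set $\hat P(\tau,0)=0$. If $v$ is a Bellman function for the multiplier $1$, then $v(\gamma^2\tau,y)$ is one for the multiplier $\gamma$. Existence for one multiplier therefore gives existence for all.

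\begin{Proposition}\label{pr:verif}
Suppose that a Bellman function $v$ exists.
\begin{enumerate}[\upshape(i)]
\item Every admissible triple satisfies $\gamma\cR-\bt\cA\le v(T,y)$. Equality holds if and only if $\Gamma=0$ and $P_t=\hat P(T-t,Y_t)$ almost everywhere.
\item For $y>0$, the equation
\begin{equation}\label{eq:SDE}
dY_t=P_t\cdot dU_t+\tfrac12P_t^\top DP_t\,dt,\qquad P_t=\hat P(T-t,Y_t),\qquad Y_0=y,
\end{equation}
absorbed at $0$, has a unique solution on $[0,T)$. Posting these prices, with any fees adding up to $y$, gives a coalition-proof regulation that attains equality in {\rm(i)}. In particular, the Bellman function is unique.
\item Suppose also that $v_y(\tau,0+)=\infty$ for all $\tau>0$, and let $\hat y$ be the root of $v_y(T,\hat y)=\theta$. For every $R>0$ there is $\gamma>0$ such that the regulation in {\rm(ii)} with $y=\hat y$ has $\cR=R$. It minimises $\bt\cA+\theta y$ over all admissible triples with $\cR\ge R$. Every minimiser has $y=\hat y$ and attains equality in {\rm(i)}.
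\end{enumerate}
The same holds for single-price triples and regulations, with the scalar Bellman function obtained by replacing $(\eta,D,\Sigma)$ with $(m,m,\sigma^2)$.
\end{Proposition}

\begin{proof}
See Appendix~\ref{app:verif}.
\end{proof}

\section{Market equilibrium with a single price}\label{sec:market}

The purpose of an allowance market is to equalise marginal abatement costs, so we start with single-price regulations. For $\gamma>0$, set
\begin{equation}\label{eq:u}
\pi=\frac{\gamma}{1-\theta}\in(0,\infty],\qquad
u(\tau,x)=\E\Big[\exp\Big(-\frac{\pi}{s}\big(x+\sigma\sqrt\tau\,\mathcal N\big)^-\Big)\Big],
\end{equation}
where $\mathcal N$ is standard normal and $\infty\cdot0=0$. For $x_0\in\R$, define the cap and the surplus by
\[
K=x_0+T\sum_i\mu_i+\sum_i\ell_i\cdot V_T,\qquad X_t=x_0-\sum_iU^i_t,
\]
so that $X_T=K-E_T$.

\begin{Theorem}\label{th:cap}
For every $R>0$ there are $\gamma>0$ and $x_0\in\R$ with the following properties.
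\begin{enumerate}[\upshape(i)]
\item The infimum $\Ccap(R)$ is attained by a coalition-proof regulation that posts to all firms the price
\[
P_t=s\,\partial_x\log u(T-t,X_t).
\]
Every optimal single-price regulation has the same abatement and the same total payment.
\item If $\theta<1$, then $\hat\Q$-a.s.
\begin{equation}\label{eq:market}
\bar\xi=\pi\,(E_T-K)^+,\qquad P_t=\pi\,\hat\Q(E_T>K\mid\cF_t),\qquad\hat\alpha^i_t=\eta_iP_t .
\end{equation}
\item If $\theta=1$, the cap is hard: $E_T<K$ and $\bar\xi=0$ $\hat\Q$-a.s., while $\bar\xi=+\infty$ on $\{E_T>K\}$ under every square-integrable play.
\item The cap satisfies $\gamma\,\hat\E[(K-E_T)^+]=\theta s$.
\end{enumerate}
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

We draw three consequences.
\begin{enumerate}[\upshape(i)]
\item The relations \eqref{eq:market} are the equilibrium conditions of the competitive cap-and-trade market of \cite{CFH,CDET}. Here neither the cap nor the shape of the penalty was assumed.
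\item The cap absorbs verifiable shocks one for one, as the allocations of \cite{AB} do. It ignores hidden shocks, although the regulator can infer them along the equilibrium path.
\item The regulation is static in the aggregate and dynamic at the level of the firm. The payments \eqref{eq:posted} share the penalty in a way that no coalition can exploit. We do not claim that unrestricted trading under a static cap has this property.
\end{enumerate}

\section{Optimal dynamic regulation}\label{sec:optimal}

\subsection{Main result}

We now allow prices to differ across firms.

\begin{Theorem}\label{th:main}
Let $\theta\in(0,1]$, $\eta\in(0,\infty)^N$, $\Sigma$ positive definite and $R>0$.
\begin{enumerate}[\upshape(1)]
\item For each $\gamma>0$ there is a unique Bellman function $v$.
\item For a suitable $\gamma>0$, problem \eqref{eq:problem} is solved by posting the prices
\begin{equation}\label{eq:Popt}
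P_t=\gamma\,\big[(1-\theta+v_y)D-v_{yy}\Sigma\big]^{-1}\eta ,
\end{equation}
where the derivatives are evaluated at $(T-t,Y_t)$ and $Y$ solves \eqref{eq:SDE} from the root of $v_y(T,\cdot)=\theta$. This regulation is coalition-proof.
\item All optimal regulations have the same abatement and the same total payment.
\item The total abatement rate $\sum_i\hat\alpha^i$ is a nonconstant martingale on $[0,T)$.
\item The static cap is optimal, that is $\hat C(R)=\Ccap(R)$, if and only if
\begin{equation}\label{eq:aligned}
\Sigma\one=s\,\eta .
\end{equation}
\end{enumerate}
The same conclusions hold if merger-proofness is replaced in \eqref{eq:problem} by coalition-proofness, or by the sole requirement that the coalition of all firms has no profitable deviation.
\end{Theorem}

\begin{proof}
(1) Existence is proved in Appendix~\ref{app:ode} for $\theta=1$ and in Appendix~\ref{app:pde} for $\theta<1$. Uniqueness is part of Proposition~\ref{pr:verif}.

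(2) and (3). By Proposition~\ref{pr:verif}(i) and (ii), $v(T,y)$ is the maximum of $\gamma\cR-\bt\cA$ over admissible triples starting at $y$, whatever the horizon $T$. Hence $v$ dominates the single-price Bellman function, which has infinite slope at $y=0$ by Appendix~\ref{app:cap}. So Proposition~\ref{pr:verif}(iii) applies.

By Theorem~\ref{th:firm}(i), under any of the three stability requirements a regulation defines an admissible triple with the same cost. The regulation of Proposition~\ref{pr:verif}(iii) is coalition-proof, hence optimal in all three cases. The burden of any other optimal regulation solves \eqref{eq:SDE} from the same point. It is therefore the same functional of $U$, and so are $\hat\alpha=DP$ and $\bar\xi=Y_T$. The law $\hat\Q$ is also the same, by pathwise uniqueness for the equation written in terms of $W$.

(4) Put $a:=\eta\cdot\hat P=2v_\tau/\gamma$. By scaling, $v(\tau,y)$ is the maximum of $\gamma\sqrt\tau\,\cR-\bt\cA$ over admissible triples with horizon $1$ starting at $y$. By \eqref{eq:apriori}, it is Lipschitz in $\sqrt\tau$ with constant $\gamma\sqrt{2my}$. Thus $0<a\le\sqrt{2my/\tau}$. Differentiating \eqref{eq:HJB} in $\tau$ gives
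\[
a_\tau=-\tfrac12\hat P^\top D\hat P\,a_y+\tfrac12\hat P^\top\Sigma\hat P\,a_{yy}.
\]
So $a(T-t,Y_t)$ is a local martingale before $\zeta$. By the bound on $a$, it tends to $0$ at $\zeta$ if $\zeta<T$. By the same bound, its values at stopping times below a fixed $t<T$ are bounded in $L^2$. It is therefore a martingale on $[0,T)$.

Suppose it were constant. Then $\eta\cdot P_t=R/T$, and $P_t^\top\Sigma P_t$ would be bounded below by a positive constant. The integral $\int P\cdot dW$ is a time-changed Brownian motion, so it would fall below $-Y_0$ before $T$ with positive probability. This contradicts \eqref{eq:Y}.

(5) For $y>0$, the vector $\hat P=\gamma B^{-1}\eta$ has equal entries if and only if $B\one=(\bt+v_y)\eta-v_{yy}\Sigma\one$ is proportional to $\eta$. Since $v_{yy}<0$, this means that $\Sigma\one$ is proportional to $\eta$. Summing the entries shows that the factor is $s$. If \eqref{eq:aligned} holds, the optimum thus has a single price and $\hat C(R)=\Ccap(R)$. Conversely, if the two costs agree, the regulation of Theorem~\ref{th:cap} is optimal, and by (3) the prices \eqref{eq:Popt} are equal across firms.
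\end{proof}

The prices \eqref{eq:Popt} are proportional to $(D+\kappa\Sigma)^{-1}\eta$, with $\kappa=-v_{yy}/(\bt+v_y)$. This is the shape of the multitask formula of Holmstr\"om and Milgrom (1991) \cite{HM91}, where $\kappa$ is the agent's risk aversion. Here all parties are risk neutral. The coefficient $\kappa$ is created by the no-subsidy rule and moves with the burden. For small $\kappa$, prices are nearly uniform. For large $\kappa$ they approach the direction $\Sigma^{-1}\eta$, which buys a given abatement with the least variance of the burden. Some firms may then face a negative price.

\subsection{The case where payments count in full}

For $\theta=1$ the solution is self-similar. Let
\[
G(\kappa)=\eta^\top(D+\kappa\Sigma)^{-1}\eta ,
\]
a smooth decreasing bijection from $[0,\infty)$ onto $(0,m]$.

\begin{Proposition}\label{pr:ode}
There is a unique function $q$ on $(0,\infty)$ such that
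\begin{equation}\label{eq:ode}
q'(r)=-G^{-1}\big(r\,q(r)\big),\qquad 0<r\,q(r)<m .
\end{equation}
Let $c(r)=\int_0^r dz/q(z)$ and $f=c^{-1}$. For $\theta=1$, the Bellman function is $v=\gamma\sqrt\tau f(y)$, the optimal cost is $\hat C(R)=c(R/\sqrt T)$, and the optimal prices are
\[
\hat P(\tau,y)=\frac{f(y)}{\sqrt\tau}\;\frac{(D+\kappa\Sigma)^{-1}\eta}{G(\kappa)},\qquad\kappa=-q'(f(y)).
\]
\end{Proposition}

\begin{proof}
See Appendix~\ref{app:ode}.
\end{proof}

\section{Comparison with existing policies}\label{sec:compare}

\subsection{Static cap}

Define
\[
\chi=\frac{\sqrt{(\one^\top\Sigma\one)(\eta^\top\Sigma^{-1}\eta)}}{\one^\top\eta}.
\]
This is the inverse of the correlation between $\one^\top W_T$ and $\eta^\top\Sigma^{-1}W_T$. Thus $\chi\ge1$, with equality exactly under \eqref{eq:aligned}.

\begin{Theorem}\label{th:compare}
\begin{enumerate}[\upshape(i)]
\item For every $\theta\in(0,1]$,
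\[
\sup_{R>0}\frac{\Ccap(R)}{\hat C(R)}=\lim_{R\downarrow0}\frac{\Ccap(R)}{\hat C(R)}=\chi .
\]
\item For $\theta=1$, the difference $\Ccap(R)-\hat C(R)$ is nondecreasing and bounded in $R$. As $R\to\infty$ with the other parameters fixed,
\begin{equation}\label{eq:log}
\hat C(R)=\frac{R^2}{2mT}+s\log R+O(1).
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

The constant $\chi$ can be large when exposure to a hidden common shock is uneven. Take $N$ even, $\eta=\one$ and $\Sigma=I+\beta\beta^\top$, where $\beta$ is the indicator vector of half of the firms. Then $\one^\top\Sigma\one\ge N^2/4$ and $\eta^\top\Sigma^{-1}\eta\ge N/2$, so $\chi\ge\sqrt{N/8}$.

For ambitious targets and $\theta=1$, on the other hand, little can be gained over the cap. In \cite{AB}, with equal flexibilities and a quadratic penalty of coefficient $\lambda$, a static allocation loses $\frac s2\log(1+2\lambda\eta_1T)$, where $s$ is computed from all the shocks. Dynamic allocation removes that loss entirely. Formula \eqref{eq:log} shows that hidden shocks cause a logarithmic loss, on the same scale $s$, which no merger-proof policy removes.

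\subsection{Refunded tax}

The requirement on pairs cannot be dropped. For $N\ge2$, put $p=R/(mT)$ and
\[
\xi^i=p\Big(U^i_T-\frac1{N-1}\sum_{j\ne i}U^j_T\Big),
\]
with all payments infinite if some $U^j_T$ fails to exist. This is a balanced scheme of the kind introduced by Falkinger (1996) \cite{Falkinger}. Each firm alone faces the price $p$ and chooses $\alpha^i=\eta_ip$. Since $\bar\xi=0$, this Nash equilibrium attains the first best, with the constant price of \cite{AB}.

A pair $\{i,j\}$, however, faces the price $p-p/(N-1)$, and gains $T(\eta_i+\eta_j)p^2/(2(N-1)^2)$ by abating less. The whole industry would not abate at all. The gain of a pair is small when $N$ is large. Our results are therefore most relevant when there are a few large players, or when large coalitions cannot be ruled out.

\subsection{Market stability reserves}

A reserve makes supply depend on the bank or on the price, and hence on past emissions. Suppose that its equilibrium is merger-proof and equalises marginal costs. By Theorem~\ref{th:cap}, it either reproduces the abatement and total payment of the optimal indexed cap, or it costs strictly more for the same target. This statement concerns one compliance period with free borrowing. It does not bear on the management of liquidity over many periods, which is the objective in \cite{ACF}.

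\section{Conclusion}

With hidden shocks, no net subsidy and costly payments, a constant positive carbon price cannot be made merger-proof. The best merger-proof policy with a single price is a cap that follows verifiable shocks and nothing else. Any further gain must come from charging different prices to different firms. Such a gain exists exactly when \eqref{eq:aligned} fails, and it never exceeds the factor $\chi$. These results assume risk neutrality, known quadratic costs, Brownian shocks and exact merger-proofness. We have not treated persistent hidden shocks, or policies that tolerate small gains from collusion.

\appendix
\section{Proofs and computations}

\subsection{Proof of Theorem~\ref{th:firm}}\label{app:firm}

(i) The martingale representation property is preserved by a locally absolutely continuous change of measure \cite[Theorem III.5.24]{JS}. Hence, for $t<T$,
\[
M^i_t:=\hat\E\Big[\xi^i+\int_0^T\frac{(\hat\alpha^i_r)^2}{2\eta_i}dr\,\Big|\,\cF_t\Big]
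=y_i+\int_0^tZ^i_r\cdot dW_r+\int_0^t\Gamma^i_r\cdot dV_r .
\]
Write $M^S,Z^S,\Gamma^S$ for the sums over $i\in S$, and $Z^{S,j}$ for the $j$-th entry of $Z^S$. We claim that if $S$ has no profitable deviation, then
\begin{equation}\label{eq:foc}
Z^{S,j}=P^j\quad dt\otimes\hat\Q\text{-a.e.},\qquad j\in S .
\end{equation}

For $j\in S$, let $\delta^j$ be $\eta_j(Z^{S,j}-P^j)$ truncated to $[-1,1]$. Set $\delta^j=0$ for $j\notin S$. Let $L$ be the stochastic exponential of $-\int\delta^\top\Sigma^{-1}dW$. Let $T_n$ be the first time at which $L$ or $\int(|Z^S|^2+|\Gamma^S|^2)$ reaches $n$, capped at $T-1/n$. Put $d\Q=L_{T_n}d\hat\Q$ and $\alpha=\hat\alpha+\delta\one_{[0,T_n]}$.

By Girsanov's theorem, $(\alpha,\Q)$ is a play. It is a deviation of $S$, because $\delta$ and $L_{T_n}$ are bounded. Since $L_{T_n}$ is also $\cF_{T_n}$-measurable,
\[
\E^\Q[M^S_T]=\E^\Q[M^S_{T_n}]=M^S_0-\E^\Q\int_0^{T_n}Z^S_t\cdot\delta_t\,dt .
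\]
Adding the change in abatement cost, we get
\[
J^S(\alpha,\Q)-J^S(\hat\alpha,\hat\Q)
=\E^\Q\int_0^{T_n}\sum_{j\in S}\Big(\frac{(\delta^j)^2}{2\eta_j}-\delta^j(Z^{S,j}-P^j)\Big)dt
\le-\E^\Q\int_0^{T_n}\sum_{j\in S}\frac{(\delta^j)^2}{2\eta_j}\,dt .
\]
The left side is nonnegative and $\Q\sim\hat\Q$, so $\delta=0$ on $[0,T_n]$. As $T_n\uparrow T$, this proves \eqref{eq:foc}.

Taking $S=\{j\}$ gives $Z^{j,j}=P^j$. Taking $S=\{i,j\}$ then gives $Z^{i,j}=0$ for $i\ne j$. Substituting $dW^i=dU^i+\eta_iP^i\,dt$ yields \eqref{eq:repr}. Taking instead $S=\{1,\dots,N\}$ gives $Z^S=P$, which yields the summed identity.

(ii) Put
\[
k_t=\int_0^t\frac{(\alpha^i_r)^2}{2\eta_i}dr,\qquad
a_t=\int_0^t\frac{(\alpha^i_r-\eta_iP^i_r)^2}{2\eta_i}dr,\qquad
I_t=\int_0^tP^i_r\,dW^i_r .
\]
Then $Y^i+k=y_i+a+I$. Some care is needed, because $P^i$ need not be square integrable under $\Q$.

From $(\eta_iP^i)^2\le2(\alpha^i-\eta_iP^i)^2+2(\alpha^i)^2$ we get $\varepsilon\langle I\rangle\le(a+k)/2$, with $\varepsilon=\eta_i/(8\Sigma_{ii})$. Let $\Lambda=\sup_{t<T}(-I_t-\varepsilon\langle I\rangle_t)$. The maximal inequality for the exponential supermartingale gives $\Q(\Lambda>x)\le e^{-2\varepsilon x}$, so $\Lambda$ is integrable. Moreover,
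\[
a_t+I_t\ge\tfrac12a_t-\tfrac12k_T-\Lambda .
\]
On $\{a_T=\infty\}$ the left side tends to $+\infty$. On $\{a_T<\infty\}$ we have $\langle I\rangle_T<\infty$, so it converges. Thus $Y^i$ has a limit in $(-\infty,+\infty]$, with an integrable negative part.

If $\E^\Q[a_T]=\infty$, the last display shows that both sides of \eqref{eq:square} are infinite. Otherwise $I$ is an $L^2$-bounded martingale, and \eqref{eq:square} follows by taking expectations. Summing \eqref{eq:square} over a coalition proves the last assertion. \qed

\subsection{Proof of Proposition~\ref{pr:verif}}\label{app:verif}

(i) The case $y=0$ is trivial, so let $y>0$. Let $T_n$ be the first time at which $Y$ leaves $(1/n,n)$ or $\int(|P|^2+|\Gamma|^2)$ reaches $n$, capped at $T-1/n$. Then $T_n\uparrow\zeta$. By It\^o's formula and \eqref{eq:HJB},
\begin{equation}\label{eq:ito}
\E\,v(T-T_n,Y_{T_n})+\E\int_0^{T_n}\Big(\gamma\,\eta\cdot P-\frac{\bt}2P^\top DP\Big)dt
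=v(T,y)-\E\int_0^{T_n}\Delta_t\,dt,
\end{equation}
where
\[
\Delta=\tfrac12(P-\hat P)^\top B(P-\hat P)-\tfrac12v_{yy}|\Gamma|^2\ge0 .
\]
By (B1), $v(T-T_n,Y_{T_n})$ is bounded in $L^2$. It tends to $0$ a.s., because $Y$ has bounded paths and either $T_n\to T$ or $Y_{T_n}\to0$. Letting $n\to\infty$ and using \eqref{eq:apriori}, we obtain
\[
\gamma\cR-\bt\cA=v(T,y)-\E\int_0^\zeta\Delta_t\,dt .
\]
Since $B$ is positive definite and $v_{yy}<0$, this proves (i).

(ii) The coefficients of \eqref{eq:SDE} are locally Lipschitz on $[0,T)\times(0,\infty)$. By (B3), for $t$ in a compact subset of $[0,T)$ they are bounded near $y=0$ and grow at most linearly in $y$. Hence under $\Pz$ there is a unique strong solution absorbed at $0$, and it does not explode before $T$.

The same is true of $dY=-\frac12\hat P^\top D\hat P\,dt+\hat P\cdot dW$ on a space carrying $(W,V)$. Solve this equation, set $U=W-\int D\hat P\,dt$, and let $\hat\Q$ be the law of $(U,V)$. A Brownian motion plus an adapted drift that is a.s. square integrable on $[0,t]$ has a law absolutely continuous with respect to Wiener measure on $[0,t]$ \cite[Theorem 7.4]{LS}. So $\hat\Q\ll\Pz$ on $\cF_t$ for $t<T$.

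This $Y$ solves \eqref{eq:SDE}, so it is the functional of $U$ constructed under $\Pz$. Hence $(DP,\hat\Q)$ is a play. The triple $(y,P,0)$ is admissible, so $P$ is square integrable by \eqref{eq:apriori}. Theorem~\ref{th:firm}(ii) gives coalition-proofness, and equality holds in (i). Thus $v(T,y)$ is the maximum of $\gamma\cR-\bt\cA$. Since $T$ is arbitrary, this determines $v$.

(iii) By (B1), $v_y(T,\cdot)$ decreases strictly to $0$, so $\hat y$ exists and is unique. Let
\[
\cV(\gamma)=v(T,\hat y)-\theta\hat y=\max\{\gamma\cR-\bt\cA-\theta y:\ \text{admissible triples}\}.
\]
This function is convex. It is smooth, by the scaling in $\gamma$ and the implicit function theorem. The abatement of the maximiser is a subgradient of $\cV$, so it equals $\cV'(\gamma)$.

By (B1), $0\le\cV(\gamma)\le\gamma^2mT/(2\theta)$, so $\cV'(0+)=0$. A constant common price $p$, stopped at $\zeta$, gives $\cR\to mpT$ as $y\to\infty$. So $\cR$ is unbounded over admissible triples, and $\cV'(\infty)=\infty$. Choose $\gamma$ with $\cV'(\gamma)=R$. Any triple with $\cR\ge R$ then satisfies
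\[
\bt\cA+\theta y\ \ge\ \gamma\cR-v(T,y)+\theta y\ \ge\ \gamma R-\cV(\gamma).
\]
The proposed regulation attains this bound. Equality forces $y=\hat y$ and equality in (i).

For a single price $P=p\one$ we have $\eta\cdot P=mp$, $P^\top DP=mp^2$ and $P^\top\Sigma P=\sigma^2p^2$. The proof is then unchanged. \qed

\subsection{Proof of Theorem~\ref{th:cap}}\label{app:cap}

We construct the scalar Bellman function. Let $b(\tau,x)=\E(x+\sigma\sqrt\tau\,\mathcal N)^+$. Both $u$ and $b$ solve $\partial_\tau=\frac12\sigma^2\partial_{xx}$, and
\begin{equation}\label{eq:ub}
u-b_x=\frac s\pi\,u_x ,
\end{equation}
where both sides vanish if $\pi=\infty$. Let $\nu=\nu_{\tau,x}$ be the law with density $e^{-\pi z^-/s}/u$ with respect to the normal law of mean $x$ and variance $\sigma^2\tau$. Then $b/u=\int z^+d\nu$.

Put $\psi=-s\log u$ and $p=-\psi_x>0$. The map $\psi(\tau,\cdot)$ is a decreasing diffeomorphism from $\R$ onto $(0,\infty)$. Define $v$ by
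\begin{equation}\label{eq:vcap}
v(\tau,\psi)+\bt\psi=\gamma\Big(\frac bu-x\Big).
\end{equation}
Differentiating twice in $x$, and using \eqref{eq:ub} and $\gamma/\pi=\bt$, we find
\begin{equation}\label{eq:vy}
v_y=\frac{\gamma\,b}{s\,u},\qquad
s\,v_{yy}=-\frac\gamma p\,\partial_x\Big(\frac bu\Big),\qquad
\bt+v_y-s\,v_{yy}=\frac\gamma p .
\end{equation}

\emph{Property} (B1). Clearly $v_y>0$. Since $\partial_x(b/u)={\rm Cov}_\nu(z^+,z)/(\sigma^2\tau)>0$, we have $v_{yy}<0$. Letting $x\to+\infty$ gives $v(\tau,0+)=0$ and $v_y(\tau,0+)=\infty$. In particular $v\ge0$.

The relative entropy of $\nu$ with respect to the normal law is $H=(\psi-\pi\int z^-d\nu)/s\le\psi/s$. Formula \eqref{eq:vcap} can be written $v=\gamma(\int z\,d\nu-x)-\bt sH$. The Gibbs variational inequality, applied to linear functions, gives $\int z\,d\nu-x\le\sigma\sqrt{2\tau H}$. Hence $v\le\gamma\sqrt{2m\tau\psi}$. This also gives continuity on the boundary.

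\emph{Property} (B2). Let $\mathcal L=-\partial_\tau+\frac12\sigma^2\partial_{xx}+mp\,\partial_x$. Since $mp=\sigma^2u_x/u$, the heat equation gives $\mathcal L(b/u)=0$ and $\mathcal L\psi=-mp^2/2$. Applying $\mathcal L$ to \eqref{eq:vcap} yields
\[
v_\tau=\gamma mp-\tfrac12mp^2\,(\bt+v_y-s\,v_{yy}).
\]
By \eqref{eq:vy}, the scalar $B$ equals $\gamma m/p$. So $\hat P=p$ and \eqref{eq:HJB} holds.

\emph{Property} (B3). If $\theta<1$, then $p\le\pi$ by \eqref{eq:ub}. If $\theta=1$, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=x/(\sigma\sqrt\tau)$. Then
\begin{equation}\label{eq:mills}
\psi=-s\log\Phi(z),\qquad v=\gamma\sigma\sqrt\tau\,\frac{\varphi(z)}{\Phi(z)} .
\end{equation}
So $v/\sqrt\tau$ depends on $y$ only, and $mp=2v_\tau/\gamma=v/(\gamma\tau)\le\sqrt{2my/\tau}$.

Now apply Proposition~\ref{pr:verif}(iii), and define $x_0$ by $\psi(T,x_0)=\hat y$. By It\^o's formula, $Y_t=\psi(T-t,X_t)$ solves \eqref{eq:SDE}. Every merger-proof single-price regulation defines a single-price admissible triple, so (i) follows.

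Under a square-integrable play, $X_T$ exists and each $Y^i$ converges in $(-\infty,+\infty]$. Hence $\bar\xi=\lim\psi(T-t,X_t)=\pi X_T^-$, except possibly on $\{X_T=0\}$ when $\pi=\infty$. Under $\hat\Q$, $X$ has drift $\sigma^2u_x/u$. It is thus the Doob transform of a Brownian motion by $u$, and the law of $X_T$ given $\cF_t$ is $\nu_{T-t,X_t}$.

For $\pi<\infty$, \eqref{eq:ub} reads $p=\pi\,\nu((-\infty,0))$, which gives (ii). For $\pi=\infty$, $\nu$ is carried by $(0,\infty)$, which gives (iii). Finally, by \eqref{eq:vy}, the equation $v_y(T,\hat y)=\theta$ is (iv). \qed

\subsection{Proof of Proposition~\ref{pr:ode}}\label{app:ode}

In terms of $g=rq\in(0,m)$, equation \eqref{eq:ode} is $g'=g/r-r\,G^{-1}(g)$. Fix a compact interval of values of $r$ in $(0,\infty)$. There is $\varepsilon>0$ such that, on this interval, $g'\le-\varepsilon$ when $g\le\varepsilon$ and $g'\ge\varepsilon$ when $g\ge m-\varepsilon$. So as $r$ decreases, the set $[\varepsilon,m-\varepsilon]$ is invariant, and any solution enters it within one unit of $r$.

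The solution $g_n$ with $g_n(n)=m/2$ therefore exists on $(0,n]$. On each compact interval, the $g_n$ with $n$ large stay in a fixed compact subset of $(0,m)$. The Arzel\`a--Ascoli theorem gives a solution on $(0,\infty)$, which is smooth.

If two solutions satisfy $q_1>q_2$ at some point, then $q_1-q_2$ increases from there on, because $G^{-1}$ is decreasing. This contradicts $q_1<m/r\to0$, and proves uniqueness.

The function $1/q$ is increasing and exceeds $r/m$. So $c$ is a finite, strictly convex bijection of $[0,\infty)$, and $f(y)\le\sqrt{2my}$. With $\kappa=-q'(f)>0$, we have
\[
f'=q(f)>0,\qquad f''=-\kappa f'<0,\qquad ff'=G(\kappa).
\]
For $v=\gamma\sqrt\tau f$ this gives (B1) and $B=\gamma\sqrt\tau f'(D+\kappa\Sigma)$. Both sides of \eqref{eq:HJB} then equal $\gamma f/(2\sqrt\tau)$, and $\hat P$ is as stated. The ratio $|(D+\kappa\Sigma)^{-1}\eta|/G(\kappa)$ is continuous on $[0,\infty)$ and has a finite limit at infinity, which gives (B3).

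By Proposition~\ref{pr:verif}(i) and (ii), the largest expected abatement compatible with the burden $y$ is $\sqrt Tf(y)$. For $\theta=1$ the social cost is $y$. Hence $\hat C(R)=c(R/\sqrt T)$. \qed

\subsection{Existence of the Bellman function for $\theta<1$}\label{app:pde}

Equation \eqref{eq:HJB} is degenerate, because the control $P=0$ is allowed. We use a scaling inequality to rule out small controls locally.

\emph{Step 1: a problem with bounded prices.} Let $\mathcal K=\{P:P^\top DP\le\gamma^2m/\bt^2\}$. Consider $\mathcal K$-valued controls adapted to $W$, with $\Gamma=0$. Let $v(\tau,y)$ be the supremum of $\gamma\cR-\bt\cA$ over those satisfying \eqref{eq:Y} on $[0,\tau]$. Equivalently, $v$ is the value of the unconstrained problem stopped when $Y$ hits $0$.

By \eqref{eq:apriori}, $0\le v\le\gamma\sqrt{2m\tau y}$. The running reward is bounded. So $v(\tau,\cdot)$ is bounded, and $v$ is Lipschitz in $\tau$ uniformly in $y$, as one sees by truncating controls or extending them by zero. Both $Y_t$ and the reward are concave in $(y,P)$, so $v$ is concave in $y$. It is clearly nondecreasing in $y$. Hence $v$ is continuous on $[0,\infty)^2$. A small constant positive price, stopped at $\zeta$, shows that $v>0$ on $(0,\infty)^2$.

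For $k\ge1$, replace $(P_t,W_t)$ by $(k^{-1/2}P_{t/k},\,k^{1/2}W_{t/k})$ on $[0,k\tau]$. The control stays in $\mathcal K$ and the burden becomes $Y_{t/k}$. The cost $\cA$ is unchanged, while $\cR$ is multiplied by $\sqrt k$. Therefore
\begin{equation}\label{eq:slow}
v(k\tau,y)\ge\sqrt k\,v(\tau,y),\qquad k\ge1 .
\end{equation}

\emph{Step 2: local uniform parabolicity.} A continuous value function of an exit-time problem, with compact control set and bounded Lipschitz coefficients, is a viscosity solution of its Bellman equation in the interior \cite{Lions}, \cite[Chapter V]{FS}. So, on $(0,\infty)^2$,
\begin{equation}\label{eq:visc}
v_\tau=\max_{P\in\mathcal K}h(P),\qquad
h(P)=\gamma\,\eta\cdot P-\tfrac12(\bt+v_y)P^\top DP+\tfrac12v_{yy}P^\top\Sigma P ,
\end{equation}
in the viscosity sense.

Fix a rectangle compactly contained in $(0,\infty)^2$, on which $v/(2\tau)\ge c_0>0$. Let a test function $\phi$ touch $v$ from above at one of its points. By \eqref{eq:slow}, $\phi_\tau\ge c_0$ there. So the maximum of $h$, computed with $\phi$, is at least $c_0$. If a maximiser $P$ is interior to $\mathcal K$, the first-order condition gives $h(P)=\gamma\,\eta\cdot P/2$, so $|P|\ge2c_0/(\gamma|\eta|)$. Points of $\partial\mathcal K$ are also bounded away from $0$.

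Hence, for some $\varepsilon>0$, $v$ remains a subsolution on the rectangle when $\mathcal K$ is replaced by $\mathcal K\cap\{|P|\ge\varepsilon\}$. It remains a supersolution, since the maximum can only decrease. The new equation is uniformly parabolic.

\emph{Step 3: smoothness.} We use the parabolic Evans--Krylov theorem in the following form \cite[Chapter 6]{Krylov}, \cite{Wang}. Let $a_0,a_1,a_2$ be continuous functions of a parameter $P$ in a compact set, with $a_2>0$. Then every continuous viscosity solution of $v_\tau=\max_P\{a_2v_{yy}+a_1v_y+a_0\}$ has locally H\"older continuous derivatives $v_\tau$, $v_y$ and $v_{yy}$.

So $v$ is a classical solution of \eqref{eq:visc}, with $v_y\ge0$ and $v_{yy}\le0$. Thus $B\ge\bt D$, and $\hat P=\gamma B^{-1}\eta$ satisfies
\[
\bt\,\hat P^\top D\hat P\le\hat P^\top B\hat P=\gamma\,\eta\cdot\hat P\le\gamma\sqrt{m\,\hat P^\top D\hat P}.
\]
Hence $\hat P\in\mathcal K$, which proves (B2) and (B3). The equation now reads $v_\tau=F(v_y,v_{yy})$, where $F$ is smooth near the range of $(v_y,v_{yy})$ and $F_2=\frac12\hat P^\top\Sigma\hat P>0$. Schauder estimates for difference quotients give $v\in C^\infty$.

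\emph{Step 4: strict concavity.} The function $w=v_{yy}\le0$ solves
\[
w_\tau=F_2\,w_{yy}+(F_1+2F_{12}w+F_{22}w_y)\,w_y+(F_{11}w)\,w .
\]
We regard this as a linear parabolic equation with locally bounded coefficients. If $w(\tau_0,y_0)=0$, the strong maximum principle gives $w(\tau_0,\cdot)\equiv0$. Then $v(\tau_0,\cdot)$ is affine, bounded and zero at $0$, which contradicts $v>0$. So $v_{yy}<0$. As $v$ is nondecreasing in $y$, also $v_y>0$. This proves (B1). \qed

\subsection{Proof of Theorem~\ref{th:compare}}\label{app:compare}

\emph{Step 1: the upper bound in} (i). Let $v$ be the single-price Bellman function, with the multiplier $\gamma$ associated with the target $R$. By Proposition~\ref{pr:verif}(iii),
\begin{equation}\label{eq:dual}
v(T,y)-\theta y\le\gamma R-\Ccap(R),\qquad y\ge0 .
\end{equation}
For $P\in\R^N$, put $p=\eta\cdot P/m$. By the Cauchy--Schwarz inequality, $P^\top DP\ge mp^2$ and $\chi^2P^\top\Sigma P\ge\sigma^2p^2$. Let $\tilde v(\tau,y)=v(\tau,\chi y)$. Since $\chi\ge1$, $v_y>0$ and $v_{yy}<0$,
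\[
\gamma\,\eta\cdot P-\tfrac12(\bt+\tilde v_y)P^\top DP+\tfrac12\tilde v_{yy}P^\top\Sigma P
\ \le\ \gamma mp-\tfrac12(\bt+v_y)mp^2+\tfrac12v_{yy}\sigma^2p^2\ \le\ \tilde v_\tau .
\]
So $\tilde v$ is a nonnegative supersolution of \eqref{eq:HJB}. The argument leading to \eqref{eq:ito} gives $\gamma\cR-\bt\cA\le v(T,\chi y)$ for every admissible triple. If $\cR\ge R$, then \eqref{eq:dual} yields
\[
\Ccap(R)\le\bt\cA+\theta\chi y\le\chi\,(\bt\cA+\theta y).
\]
Hence $\Ccap\le\chi\hat C$.

\emph{Step 2: the function $G$.} Diagonalise $D^{-1/2}\Sigma D^{-1/2}$, with eigenvalues $s_k>0$. Let $m_k$ be the squared coordinates of $D^{1/2}\one$ in an orthonormal eigenbasis. With $s_*:=s/\chi^2$,
\[
G(\kappa)=\sum_k\frac{m_k}{1+\kappa s_k},\qquad
\sum_km_k=m,\qquad\sum_km_ks_k=ms,\qquad\sum_k\frac{m_k}{s_k}=\frac m{s_*} .
\]
Define $\varsigma(\kappa)$ by $G(\kappa)=m/(1+\kappa\,\varsigma(\kappa))$. The function $1/(1+\kappa x)$ is convex in $x$ and concave in $1/x$, so Jensen's inequality gives $s_*\le\varsigma\le s$. Expanding $G$ gives $\varsigma(\kappa)=s+O(\kappa)$ as $\kappa\to0$, and $\varsigma(\kappa)\to s_*$ as $\kappa\to\infty$. Equation \eqref{eq:ode} becomes
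\begin{equation}\label{eq:ode2}
-q'(r)=\kappa(r)=\frac1{\varsigma(\kappa(r))}\Big(\frac m{r\,q(r)}-1\Big).
\end{equation}
For $a>0$, let $q_a$ and $c_a$ be the functions of Proposition~\ref{pr:ode} for one firm with flexibility $m$ and variance $ma$. Then $q_a$ solves \eqref{eq:ode2} with $\varsigma\equiv a$. For $\theta=1$ we have $\Ccap(R)=c_s(R/\sqrt T)$.

\emph{Step 3: small targets.} By \eqref{eq:ode2}, $-(q^2)'\le2m/(s_*r)$. So $q^2=O(\log(1/r))$ as $r\downarrow0$, and $rq\to0$. Hence $\kappa(r)\to\infty$ and $-(q^2)'\sim2m/(s_*r)$. This gives $q^2\sim(2m/s_*)\log(1/r)$. The same argument applies to $q_s$, and integration yields
\begin{equation}\label{eq:small}
c(r)\sim r\sqrt{\frac{s_*}{2m\log(1/r)}},\qquad
c_s(r)\sim r\sqrt{\frac{s}{2m\log(1/r)}} .
\end{equation}

Now let $\theta\in(0,1]$ and $r=R/\sqrt T$. Admissibility does not depend on $\theta$. So any triple with $\cR\ge R$ has $y\ge c(r)$, and $\hat C(R)\ge\theta c(r)$.

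For $\varepsilon\in(0,1)$, take an admissible triple $(y,P,0)$ with $\cR=R/\varepsilon$ and $y=c(r/\varepsilon)$. Then $(\varepsilon y,\varepsilon P,0)$ is admissible, since its burden is at least $\varepsilon Y$. Its expected abatement is $R$, and its abatement cost is at most $\varepsilon^2y$. By Proposition~\ref{pr:verif}(iii),
\[
\hat C(R)\le(\theta+\varepsilon)\,\varepsilon\,c(r/\varepsilon).
\]
By \eqref{eq:small}, $\varepsilon\,c(r/\varepsilon)\sim c(r)$. As $\varepsilon$ is arbitrary, $\hat C(R)\sim\theta c(r)$. In the same way, $\Ccap(R)\sim\theta c_s(r)$. The ratio tends to $\sqrt{s/s_*}=\chi$, which completes the proof of (i).

\emph{Step 4: large targets.} We first note a comparison principle. If $\varsigma(\kappa(r))\ge a$ on $[r_0,\infty)$, then $q\le q_a$ there. Indeed, by \eqref{eq:ode2}, $q-q_a$ is increasing wherever it is positive, and it tends to $0$ at infinity. In the same way, $\varsigma\le s$ implies $q\ge q_s$ everywhere.

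Next we expand $q_a$. Let $\Psi=\varphi/\Phi$. By \eqref{eq:mills}, the graph of $c_a$ is parametrised by $r=\sqrt{ma}\,\Psi(z)$ and $c_a=-a\log\Phi(z)$. Since $\Psi'=-\Psi(\Psi+z)$,
\[
\frac1{q_a(r)}=\frac{\sqrt{a/m}}{\Psi(z)+z}.
\]
As $z\to-\infty$, $\Psi(z)=|z|+|z|^{-1}-2|z|^{-3}+O(|z|^{-5})$. So $1/(\Psi+z)=\Psi+1/\Psi+O(\Psi^{-3})$, that is,
\begin{equation}\label{eq:large}
\frac1{q_a(r)}=\frac rm+\frac ar+O(r^{-3}),\qquad r\to\infty,
\end{equation}
uniformly for $a\in[s_*,s]$.

From $q\ge q_s$, \eqref{eq:ode2} and \eqref{eq:large} we get $\kappa(r)=O(r^{-2})$. Hence $a(r):=\inf_{r'\ge r}\varsigma(\kappa(r'))=s+O(r^{-2})$. The comparison principle and \eqref{eq:large} now give
\[
0\le\frac1{q_s(r)}-\frac1{q(r)}\le\frac1{q_s(r)}-\frac1{q_{a(r)}(r)}=O(r^{-3}).
\]
Therefore $c_s-c$ is nondecreasing and bounded. Integrating \eqref{eq:large} gives $c_s(r)=r^2/(2m)+s\log r+O(1)$, and \eqref{eq:log} follows. \qed

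\begin{thebibliography}{99}\small

\bibitem{AB} R.~A\"id and S.~Biagini. Optimal dynamic regulation of carbon emissions market. \emph{Mathematical Finance} 33 (2023), 80--115. arXiv:2102.12423.

\bibitem{ACF} R.~A\"id, F.~Cannerozzi and G.~Ferrari. A stationary mean-field model for carbon Market Stability Reserve. arXiv:2610.33132, 2026.

\bibitem{AKT} R.~A\"id, A.~Kemper and N.~Touzi. A principal-agent model for optimal incentives in renewable investments. arXiv:2302.12167, 2023.

\bibitem{BL} O.~Bonesini and G.~Lanaro. Mean-field model for pollution abatement via cap and trade mechanism. arXiv:2607.22638, 2026.

\bibitem{BT} J.~M. Buchanan and G.~Tullock. Polluters' profits and political response: direct controls versus taxes. \emph{American Economic Review} 65 (1975), 139--147.

\bibitem{CDET} R.~Carmona, F.~Delarue, G.-E. Espinosa and N.~Touzi. Singular forward-backward stochastic differential equations and emissions derivatives. \emph{Annals of Applied Probability} 23 (2013), 1086--1128.

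\bibitem{CFH} R.~Carmona, M.~Fehr and J.~Hinz. Optimal stochastic control and carbon price formation. \emph{SIAM Journal on Control and Optimization} 48 (2009), 2168--2190.

\bibitem{CPT} J.~Cvitani\'c, D.~Possama\"i and N.~Touzi. Dynamic programming approach to principal-agent problems. \emph{Finance and Stochastics} 22 (2018), 1--37.

\bibitem{CWZ} J.~Cvitani\'c, X.~Wan and J.~Zhang. Optimal compensation with hidden action and lump-sum payment in a continuous-time model. \emph{Applied Mathematics and Optimization} 59 (2009), 99--146.

\bibitem{EP} R.~\'Elie and D.~Possama\"i. Contracting theory with competitive interacting agents. \emph{SIAM Journal on Control and Optimization} 57 (2019), 1157--1188.

\bibitem{Falkinger} J.~Falkinger. Efficient private provision of public goods by rewarding deviations from average. \emph{Journal of Public Economics} 62 (1996), 413--422.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed. Springer, 2006.

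\bibitem{Hahn} R.~W. Hahn. Market power and transferable property rights. \emph{Quarterly Journal of Economics} 99 (1984), 753--765.

\bibitem{Hebert} B.~H\'ebert. Moral hazard and the optimality of debt. \emph{Review of Economic Studies} 85 (2018), 2214--2252.

\bibitem{HJP} N.~Hern\'andez Santib\'a\~nez, A.~Jofr\'e and D.~Possama\"i. Pollution regulation for electricity generators in a transmission network. arXiv:2111.13505, 2021.

\bibitem{HM90} B.~Holmstr\"om and P.~Milgrom. Regulating trade among agents. \emph{Journal of Institutional and Theoretical Economics} 146 (1990), 85--105.

\bibitem{HM91} B.~Holmstr\"om and P.~Milgrom. Multitask principal-agent analyses: incentive contracts, asset ownership, and job design. \emph{Journal of Law, Economics, and Organization} 7 (1991), 24--52.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

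\bibitem{Kang} Z.~Y. Kang. Prices vs. quantities: robust regulation. arXiv:2603.15832, 2026.

\bibitem{KT} S.~Kollenberg and L.~Taschini. Emissions trading systems with cap adjustments. \emph{Journal of Environmental Economics and Management} 80 (2016), 20--36.

\bibitem{Kraehmer} D.~Kr\"ahmer. Security design with flexible moral hazard and limited liability. Working paper, Universit\"at Bonn, 2026.

\bibitem{Krylov} N.~V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.

\bibitem{Lions} P.-L. Lions. Optimal control of diffusion processes and Hamilton--Jacobi--Bellman equations, Part 2: viscosity solutions and uniqueness. \emph{Communications in Partial Differential Equations} 8 (1983), 1229--1276.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.

\bibitem{MW} L.-G. Mattsson and J.~W. Weibull. An analytically solvable principal-agent model. \emph{Games and Economic Behavior} 140 (2023), 33--49.

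\bibitem{NP} R.~G. Newell and W.~A. Pizer. Indexed regulation. \emph{Journal of Environmental Economics and Management} 56 (2008), 221--233.

\bibitem{PP} W.~A. Pizer and B.~C. Prest. Prices versus quantities with policy updating. \emph{Journal of the Association of Environmental and Resource Economists} 7 (2020), 483--518.

\bibitem{RS} M.~J. Roberts and M.~Spence. Effluent charges and licenses under uncertainty. \emph{Journal of Public Economics} 5 (1976), 193--208.

\bibitem{Sannikov} Y.~Sannikov. A continuous-time version of the principal-agent problem. \emph{Review of Economic Studies} 75 (2008), 957--984.

\bibitem{Schummer} J.~Schummer. Manipulation through bribes. \emph{Journal of Economic Theory} 91 (2000), 180--198.

\bibitem{Wang} L.~Wang. On the regularity theory of fully nonlinear parabolic equations: II. \emph{Communications on Pure and Applied Mathematics} 45 (1992), 141--178.

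\bibitem{Weitzman} M.~L. Weitzman. Prices vs. quantities. \emph{Review of Economic Studies} 41 (1974), 477--491.

\end{thebibliography}

\end{document}
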